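# Approximate Generalized Nash Equilibria Beyond Exploitability Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pseudo-game with jointly convex constraints, the players must together choose an action profile from a shared convex set. One way to look for a generalized Nash equilibrium (GNE) is to minimize exploitability, the players' total regret, but for general smooth payoffs the known gradient methods guarantee only approximate stationarity. We determine how far this guarantee can be raised. Consider $n$ players with actions of fixed dimension, a feasible set of bounded Euclidean diameter, and Lipschitz-smooth payoffs that are concave and Lipschitz in each player's own action. We show that an $\varepsilon$-GNE, at which every player's regret is at most $\varepsilon$, can be found with $2^{\tilde O(1/\varepsilon^2)}$ first-order queries, however large $n$ is. We also show that $2^{\Omega(1/\varepsilon^2)}$ queries are necessary in the worst case. In contrast, bringing exploitability below a fixed constant requires $2^{\Omega(n)}$ queries in the same class. The upper bound rests on a theorem about convex sets. In any compact convex set of diameter one, all but $\tilde O(1/\delta^2)$ coordinates can be fixed so that, wherever the other coordinates are, no fixed coordinate can move on its own by more than $\delta$.

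## 1 Introduction

A **Nash equilibrium** of a game is an action profile that no player wants to leave unilaterally. In a **pseudo-game** [1], what a player is allowed to do also depends on what the others do, and the corresponding notion is the **generalized Nash equilibrium (GNE)**. The most studied pseudo-games have **jointly convex constraints** [2, 3]: the profile must lie in one convex set, as it must when users share the capacity of a network.

The **exploitability** of a profile adds up what the players could gain by deviating. Goktas and Greenwald [4] minimize a version of it whose zeros are the **variational equilibria (VE)**, a subset of the GNE. When cumulative regret is convex-concave, their extragradient algorithm, EDA, reaches exploitability $\varepsilon$ in $O(1/\varepsilon)$ iterations. For all other Lipschitz-smooth pseudo-games with jointly convex constraints, their second algorithm, ADA, reaches an approximate stationary point of a regularized exploitability. Such a point need not be an approximate equilibrium. *To our knowledge, the only general way of finding an $\varepsilon$-GNE in this class has been a search whose cost is exponential in the number of players.*

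In this paper, we determine the cost of replacing stationarity with each of the two natural stronger guarantees. Suppose that actions lie in $\mathbb R^m$, the feasible set has diameter at most $D$, and payoffs are $\ell$-smooth and concave in the player's own action, with own-action gradients of norm at most $\ell D$. Let $R=\ell D^2/\varepsilon$.

- An $\varepsilon$-GNE can be found with $\exp(\tilde O(m^3R^2))$ queries, **for any number of players**. The queries come from a list that depends on the feasible set but not on the payoffs (Theorem 2).
- Every randomized algorithm needs $\exp(\Omega(mR^2))$ queries in the worst case (Theorem 3). For fixed $m$, the exponent above is therefore optimal up to logarithmic factors.
- Making exploitability smaller than an absolute constant requires $\exp(\Omega(n))$ queries, already for $n$ scalar players who share a Euclidean ball (Theorem 4).

*Approximate GNE thus admit an approximation scheme whose query cost is independent of the number of players, while no method that certifies its output by small exploitability can have this property.*

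The key observation is that a player has little regret if the shared constraint leaves it little room to move. We prove that in every convex set of bounded diameter, all but a bounded number of players can be put in this position, and that they stay there whatever the remaining players do (Theorem 1). The remaining players form a small pseudo-game, which we call a **kernel**. Given linear optimization over the feasible set intersected with boxes, a kernel can be found in expected polynomial time.

Our bounds are independent of $n$ only when $m$ and $R$ are. In an ordinary game, bounded diameter already makes most action sets small. Under shared constraints it does not. If the players divide one unit of supply, or share a unit ball as in the experiments of [4], the diameter is bounded and yet every one of the $n$ players has a range of order one. Our result covers these sets, all their closed convex subsets, and payoffs with no monotonicity or symmetry.

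**Related Work.** Equilibrium computation in concave games with a shared convex constraint is PPAD-complete [5]. Polynomial rates are known under monotonicity [6] and under convex-concave cumulative regret [4]. Payoff-independent lists of candidate equilibria are familiar for normal-form games [7, 8]. There they come from sampling mixed strategies, and their length grows with the size of the game.

Exponential query lower bounds are known for Brouwer fixed points [9], many-player games [10, 11], and nonconvex-nonconcave min-max optimization [12]. Our lower bounds use the hidden path of Hirsch, Papadimitriou and Vavasis [9], in the Euclidean setting of Lin and Sternfeld [13] and Rubinstein [11], together with a standard argument for hiding random directions [14]. What we add is a realization of the path by payoffs that are smooth at the scale needed to match the exponent $R^2$.

We know of no precedent for the kernel theorem, although its ingredients are classical. Fixing a group of variables whose requirements then hold regardless of the others is the idea behind autarkies in satisfiability [15]. Comparing the sizes of coordinate projections is a theme of Vapnik–Chervonenkis theory [16, 17]. The tail estimate in Lemma 2 is Borell's argument [18].

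## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Norms and diameters are Euclidean unless stated otherwise. For $a\in(\mathbb R^m)^n$ and $A\subseteq[n]$, we write $a_A=(a_i)_{i\in A}$, and $Z_A=\{a_A:a\in Z\}$ for the projection of a set $Z$. Volume is Lebesgue measure in the ambient coordinate space, and $\mathbb R^0$ has volume one.

A **pseudo-game with jointly convex constraints** has $n$ players with compact convex action spaces $\mathcal A_i\subset\mathbb R^m$, and a nonempty compact convex **feasible set** $X\subseteq\mathcal A=\prod_i\mathcal A_i$. Player $i$ has a payoff $u_i:\mathcal A\to\mathbb R$, concave in $a_i$, and may deviate within
$$X_i(a_{-i})=\{b_i:(b_i,a_{-i})\in X\}.$$
If $X=\mathcal A$, the pseudo-game is a **game**. A profile $a\in X$ is an **$\varepsilon$-GNE** if $u_i(b_i,a_{-i})\le u_i(a)+\varepsilon$ for all $i$ and all $b_i\in X_i(a_{-i})$. A GNE is a $0$-GNE.

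The **cumulative regret** is $\psi(a,b)=\sum_i[u_i(b_i,a_{-i})-u_i(a)]$. As in [4], there are two versions of **exploitability**:
$$\varphi^{\rm GNE}(a)=\sum_i\max_{b_i\in X_i(a_{-i})}[u_i(b_i,a_{-i})-u_i(a)],\qquad \varphi^{\rm VE}(a)=\max_{b\in X}\psi(a,b).$$
Their zeros in $X$ are the GNE and the VE, respectively. If either is at most $\varepsilon$ at $a\in X$, then $a$ is an $\varepsilon$-GNE.

Algorithms know $X$. A **query** at $a\in\mathcal A$ returns $u_i(a)$ and $\nabla u_i(a)$ for every $i$. When we bound running time, we count real arithmetic operations and calls to a **linear oracle**. This oracle maximizes a given linear function over the intersection of $X$ with a given coordinate box, or reports that the intersection is empty. For a polyhedral $X$, each call is a linear program.

**Mathematical Preliminaries.** We use four standard facts.

**(F1)** For a nonempty compact convex $K\subset\mathbb R^N$,
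$$\eta^{-N}\operatorname{vol}(K+[0,\eta]^N)=\sum_{J\subseteq[N]}\eta^{-|J|}\operatorname{vol}(K_J),$$
where $K_J$ is the projection onto the coordinates in $J$. To see this, add the edges of the cube one at a time. Each lengthens every chord parallel to it by $\eta$.

**(F2)** (Brunn–Minkowski) For nonempty compact $K,L\subset\mathbb R^N$ and $\lambda\in[0,1]$, we have $\operatorname{vol}(\lambda K+(1-\lambda)L)\ge\operatorname{vol}(K)^\lambda\operatorname{vol}(L)^{1-\lambda}$.

**(F3)** [19] Suppose we are given a membership oracle for a convex body in $\mathbb R^N$, a ball of radius $\rho$ inside it, and a bound $\rho'$ on its diameter. Then we can draw a point of the body whose law is within total variation distance $\zeta$ of uniform, in expected time $\operatorname{poly}(N,\rho'/\rho,1/\zeta)$.

**(F4)** [20] Let $f$ be convex-concave with an $L$-Lipschitz gradient on $Z\times Z$, where $Z$ is compact and convex with diameter at most $D$. After $t$ extragradient iterations with a suitable step size, the averages $\bar a,\bar b$ of the intermediate points satisfy $\max_b f(\bar a,b)-\min_a f(a,\bar b)=O(LD^2/t)$.

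## 3 From Many Players to Few

This section concerns the feasible set alone. *We show that a convex set of bounded diameter has a low-dimensional coordinate section on which all the other players are nearly immobile.*

A **$\delta$-kernel** of $X$ consists of a set $S\subseteq[n]$ of **free** players and a nonempty section
$$Z=\{a\in X:a_i=c_i\text{ for all }i\notin S\}$$
such that
$$\operatorname{diam}X_i(a_{-i})\le\delta\qquad\text{for every }a\in Z\text{ and every }i\notin S.$$
The players outside $S$ are **frozen**. The condition must hold on all of $Z$, because a free player who gives up part of a resource could otherwise create room for a frozen one. For nonnegative scalar actions, one convex program produces a kernel.

**Observation 1.** *Let $m=1$ and $1\le p<\infty$. If $X\subset\mathbb R^n_+$ and $\|a\|_p\le D$ on $X$, then $X$ has a $\delta$-kernel with at most $(D/\delta)^p$ free players.*

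*Proof.* Let $c$ minimize $\sum_i\max\{\delta-a_i,0\}^2$ over $X$, and freeze the players in $A=\{i:c_i<\delta\}$ at $c_A$. At most $(D/\delta)^p$ players remain free. First-order optimality gives $\sum_{i\in A}(\delta-c_i)(b_i-c_i)\le0$ for every $b\in X$. So if $i\in A$ and $b\in X$ agrees with $c$ on $A\setminus\{i\}$, then $0\le b_i\le c_i<\delta$. ∎

This argument blocks each frozen player from above and relies on the bound $a_i\ge0$ to block it from below. A general convex set has no preferred direction, and a player blocked on one side may have plenty of room on the other. We therefore argue through volume.

Fix a section $Z$ with free set $S$, and a scale $\eta>0$. Let $Q=[0,\eta]^m$. For $A\subseteq S$, define the **thickened projection** and its normalized volume by
$$Y_A=Z_A+Q^A,\qquad v(A)=\eta^{-m|A|}\operatorname{vol}(Y_A).$$
In particular $v(\emptyset)=1$. For $y\in Y_A$ and $i\in A$, let
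$$C_i(y)=\{a_i:\ a\in Z,\ \ y_j-a_j\in Q\text{ for all }j\in A\setminus\{i\}\}.$$
The **room** $w_i(y)$ is the sum of the widths of $C_i(y)$ in the $m$ coordinate directions. It bounds the diameter of $C_i(y)$. The players in $S\setminus A$ are unrestricted in this definition, so the room accounts for everything they might do.

The first lemma says that the normalized volume is less than two per player. The second says that a player who contributes a factor of at most two rarely has much room.

**Lemma 1 (Volume Bound).** *Suppose that $Z$ has $\ell_p$-diameter at most $D$, where $1\le p<\infty$. If $r=|S|\ge1$ and $\eta=20mDr^{-1/p}$, then $v(S)<2^r$.*

**Lemma 2 (Room Bound).** *Let $i\in A\subseteq S$ satisfy $v(A)\le2v(A\setminus\{i\})$, and let $y$ be uniform in $Y_A$. Then for every $t\ge3\eta$,*
$$\Pr[w_i(y)\ge t]\le(2/3)^{t/(3\eta)}.$$

These lemmas suggest a procedure. Draw a random point, discard a player who has much room there, and repeat. With high probability each discard more than halves $v$, so the procedure cannot discard everyone. The players that survive can be frozen.

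**Algorithm 1: Sample and Freeze**

**Inputs:** $X,p,D,\delta$. **Outputs:** $(S,Z)$.

1. Set $S=[n]$ and $Z=X$.
2. If $S=\emptyset$, return $(S,Z)$. Otherwise set $\eta=20mD|S|^{-1/p}$. If $16\eta\ln(2|S|)>\delta$, return $(S,Z)$. Otherwise set $A=S$.
3. If $A=\emptyset$, go to step 2. Otherwise draw $y$ uniformly from $Y_A$.
4. If $w_i(y)>\delta$ for some $i\in A$, delete one such $i$ from $A$ and go to step 3.
5. Choose $c\in Z$ with $y_i-c_i\in Q$ for all $i\in A$. Replace $Z$ by $\{a\in Z:a_A=c_A\}$ and $S$ by $S\setminus A$. Go to step 2.

**Theorem 1 (Kernel Theorem).** *Let $X\subset(\mathbb R^m)^n$ be nonempty, compact and convex, with $\ell_p$-diameter at most $D$, where $1\le p<\infty$. Let $0<\delta\le D$ and $\beta=640pmD/\delta$. With probability one, Algorithm 1 returns a $\delta$-kernel with*
$$|S|\le(\beta\ln\beta)^p.$$
*Given a linear oracle, it can be implemented in expected time $\operatorname{poly}(n,m)$.*

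**Remark 1.** For fixed $m$ and $p$, the bound is optimal up to the logarithm. The cube $[0,2\delta]^k$ with $k=\lfloor(D/2\delta)^p\rfloor$ has $\ell_p$-diameter at most $D$, and none of its players can be frozen. Joint convexity is also needed. The union of the segments $[0,e_1],\dots,[0,e_n]$ is convex in each coordinate separately and has diameter at most $\sqrt2$. For $\delta<1$, none of its players can be frozen: a player frozen at a nonzero value can move along its whole segment, and if all frozen values are zero, every frozen player can do so from the origin.

## 4 Pseudo-Games with Jointly Convex Constraints

We now bring in the payoffs. The following is the class for which [4] computes stationary points, with its constants named.

**Assumption 1.** The pseudo-game has jointly convex constraints, and:

1. (Diameter) $X$ has diameter at most $D$.
2. (Lipschitz smoothness) Each $\nabla u_i$ is $\ell$-Lipschitz on $\mathcal A$, and $\|\nabla_{a_i}u_i\|\le\ell D$ on $X$.

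The last condition can always be met by increasing $\ell$. Throughout, $R=\ell D^2/\varepsilon\ge1$.

Take a kernel with $\delta=D/R$. By concavity, a frozen player gains at most $\ell D\delta=\varepsilon$ by deviating from any point of $Z$. Every feasible deviation of a free player stays in $Z$. Therefore:
$$\text{every $\varepsilon$-GNE of the free players' pseudo-game on $Z$ is an $\varepsilon$-GNE on $X$.}\tag{1}$$
The dimension of $Z$ is bounded independently of $n$, so we can afford to search it.

**Theorem 2 (Approximation Scheme).** *There is a number*
$$N_*=\exp\!\big(O(m^3R^2\ln^3(2mR))\big)$$
*with the following property. Every feasible set $X$ of diameter at most $D$ contains a list of at most $N_*$ profiles, independent of the payoffs, such that every pseudo-game on $X$ satisfying Assumption 1 has an $\varepsilon$-GNE in the list. One query per profile suffices to identify one. Given a linear oracle, the total expected running time is $\operatorname{poly}(n,m)\,N_*$.*

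The list is far too short to approximate $X$, whose covering number can be exponential in $n$ even at a constant scale. If the $\ell_1$-diameter of $X$ is also at most $D$, as under a bound on total supply, then using $p=1$ in the proof lowers the exponent to $O(m^2R\ln^2(2mR))$.

Kernels also help in the tractable class of [4]. Under Assumption 1, the gradient of $\psi$ is $2n\ell$-Lipschitz, so the guarantee for EDA on $X$ is $O(nR)$ iterations. Running it on a kernel removes the dependence on $n$.

**Corollary 1.** *Suppose that Assumption 1 holds and that $\psi$ is convex-concave on $X\times X$. The extragradient method, applied to $\psi$ on the kernel of Theorem 1 with $p=2$ and $\delta=D/R$, finds an $\varepsilon$-GNE in $O(m^2R^3\ln^2(2mR))$ iterations.*

## 5 Lower Bounds

We now show that neither the exponent nor the solution concept in Theorem 2 can be substantially improved. Both bounds apply to adaptive randomized algorithms with unlimited computation that succeed with probability at least $1/2$ on every instance.

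**Theorem 3 (Optimality of the Exponent).** *There are absolute constants $c,R_0>0$ such that, for all $m\ge1$ and $R\ge R_0$, finding an $\varepsilon$-GNE under Assumption 1 requires at least $\exp(cmR^2)$ queries in the worst case. This holds even for games with $O(R^2)$ players whose payoffs are linear in their own actions.*

**Theorem 4 (Cost of Exploitability Minimization).** *There are absolute constants $c,\ell>0$ such that the following holds for all sufficiently large $n$. Let $m=1$ and $X=\{a\in\mathbb R^n:\|a\|\le2\}$. Over pseudo-games on $X$ satisfying Assumption 1 with $D=4$, each of the following tasks requires at least $e^{cn}$ queries in the worst case:*

1. *finding $a\in X$ with $\varphi^{\rm VE}(a)\le1/512$;*
2. *finding $a\in X$ with $\varphi^{\rm GNE}(a)\le1/512$;*
3. *finding a point within distance $1/4$ of an exact GNE.*

On these same instances, Theorem 2 finds an $\varepsilon$-GNE, for any fixed $\varepsilon$, with a constant number of queries. The statements are compatible because exploitability adds up the regrets, while an $\varepsilon$-GNE bounds each of them separately. One evaluation of $\nabla\psi$ takes $n+1$ queries, so the exponential bound also applies to the number of gradient steps of EDA and ADA, with any restart rule.

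## 6 Conclusion

For smooth pseudo-games with jointly convex constraints, bounded diameter and fixed action dimension, the stationarity guarantee of [4] can be raised to an $\varepsilon$-GNE at a worst-case cost of $2^{\tilde\Theta(1/\varepsilon^2)}$ queries. Raising it to small exploitability costs $2^{\Omega(n)}$. The upper bound comes from the geometry of the shared constraint, which can be used to immobilize all but a few players.

The equilibria we find carry no welfare guarantee and need not be close to exact equilibria. Two quantitative questions remain open. We do not know whether the logarithm in Theorem 1 can be removed, as it can for nonnegative scalar actions. The dependence of the query exponent on the action dimension is also unresolved: up to logarithms, it lies between $m$ and $m^3$.

## A Omitted Proofs

### A.1 Kernels

**Proof of Lemma 1.** Translate $Z_S$ so that it contains the origin. Its projection $K_J$ onto any set $J$ of the $mr$ scalar coordinates then lies in the $\ell_p$-ball of radius $D$. With $\lambda=r/(4D^p)$,
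$$\operatorname{vol}(K_J)\le\int_{\mathbb R^J}e^{\lambda(D^p-\|x\|_p^p)}\,dx=e^{r/4}\big(2\Gamma(1+1/p)\lambda^{-1/p}\big)^{|J|}\le e^{r/4}\big(8Dr^{-1/p}\big)^{|J|}.$$
Here we used $\Gamma\le1$ on $[1,2]$ and $4^{1/p}\le4$. Since $8Dr^{-1/p}=0.4\,\eta/m$, (F1) gives
$$v(S)\le e^{r/4}(1+0.4/m)^{mr}\le e^{0.65r}<2^r.\qquad∎$$

**Proof of Lemma 2.** The set $C_i(y)$ is nonempty, compact and convex, and it depends only on $y_{A\setminus\{i\}}$. The projection of $Y_A$ that forgets player $i$ is $Y_{A\setminus\{i\}}$, and its fiber through $y$ is $C_i(y)+Q$. Keeping the terms with $|J|\le1$ in (F1) shows that
$$\operatorname{vol}(C_i(y)+Q)\ge\eta^m\big(1+w_i(y)/\eta\big).$$
Integrating fiber by fiber, we obtain
$$\mathbb E\,\frac1{1+w_i(y)/\eta}\ \ge\ \mathbb E\,\frac{\eta^m}{\operatorname{vol}(C_i(y)+Q)}\ =\ \frac{\eta^m\operatorname{vol}(Y_{A\setminus\{i\}})}{\operatorname{vol}(Y_A)}\ =\ \frac{v(A\setminus\{i\})}{v(A)}\ \ge\ \frac12 .$$
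Write $P(t)=\Pr[w_i(y)\ge t]$. The leftmost expression is at most $1-\frac34P(3\eta)$, so $P(3\eta)\le2/3$.

Because $Z$ and $Q$ are convex,
$$C_i(\lambda y+(1-\lambda)y')\supseteq\lambda C_i(y)+(1-\lambda)C_i(y')\qquad(0\le\lambda\le1).$$
Widths add under Minkowski sums, so $w_i$ is concave on $Y_A$. It is also nonnegative, and its superlevel sets are compact because $Z$ and $Q$ are. We may assume $P(t)>0$. With $\lambda=3\eta/t$,
$$\lambda\{w_i\ge t\}+(1-\lambda)Y_A\subseteq\{w_i\ge3\eta\}.$$
By (F2), $P(t)^\lambda\le P(3\eta)\le2/3$. ∎

**Proof of Theorem 1.**

*Correctness.* We show that $(S,Z)$ is a $\delta$-kernel at all times. Initially no player is frozen. Consider an execution of step 5. Let $a$ lie in the new section, let $i\in A$, and let $b_i\in X_i(a_{-i})$. Since $i$ was free, $(b_i,a_{-i})$ lies in the old section. This profile agrees with $c$ on $A\setminus\{i\}$, so $b_i\in C_i(y)$. Hence $\operatorname{diam}X_i(a_{-i})\le w_i(y)\le\delta$. The condition persists for players frozen earlier, because the section only shrinks.

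*Progress.* Consider one pass, from step 2 until the next return to step 2, and let $r=|S|$. Call the deletion of $i$ from $A$ *unlucky* if $v(A)\le2v(A\setminus\{i\})$. We have $\delta\ge16\eta\ln(2r)\ge3\eta$. By Lemma 2, conditionally on the past, a given sample causes the unlucky deletion of a given player with probability at most
$$(2/3)^{16\ln(2r)/3}\le(2r)^{-2}.$$
There are at most $r$ samples and $r$ players, so with probability at least $3/4$ no deletion is unlucky. In that event every deletion more than halves $v(A)$. The inequality $v(A)<2^{|A|}$ holds initially by Lemma 1, so it holds throughout the pass. It fails for $A=\emptyset$. The pass therefore reaches step 5 and freezes at least one player. The expected number of passes is $O(n)$.

*Size.* Suppose that the returned set $S$ is nonempty, and let $x=|S|^{1/p}$. The stopping rule gives
$$x<\frac{320mD}{\delta}\ln(2x^p)\le\frac\beta2\ln(2x).$$
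Since $\ln(2x)\le\sqrt{2x}$, this implies $2x<\beta^2$. Substituting back yields $x<\beta\ln\beta$.

*Running time.* Testing membership in $Y_A$, computing $w_i(y)$, and choosing $c$ each take $O(m)$ calls to the linear oracle. For any $a\in Z$, the body $Y_A$ contains the cube $a_A+Q^A$. Its diameter is at most $(D+\eta)\sqrt{mr}$, and $D/\eta\le r$. By (F3), each sample can be drawn within total variation distance $1/(4r)$ of uniform in expected polynomial time. A pass then succeeds with probability at least $1/2$. The correctness and size arguments do not depend on the law of the samples. ∎

### A.2 Upper Bounds

**Proof of Theorem 2.** Fix the kernel of Theorem 1 with $p=2$ and $\delta=D/R$. It has $k=O(m^2R^2\ln^2(2mR))$ free players. If $k=0$, the list is the single point of $Z$.

Otherwise, $Z_S$ lies in a cube of side $D$ in $\mathbb R^{km}$. Divide this cube into $h^{km}$ equal closed cells, where $h=\lceil2k\sqrt m\,R\rceil$. For each cell that meets $Z_S$, put one corresponding point of $Z$ in the list. This takes one call to the linear oracle per cell, and $\ln(h^{km})=O(m^3R^2\ln^3(2mR))$. Every point of $Z$ is within distance $\sqrt{km}\,D/h\le D/(2\sqrt kR)$ of the list.

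Given payoffs, define for $a\in Z$
$$F(a)=(\nabla_{a_i}u_i(a))_{i\in S},\qquad \operatorname{gap}(a)=\max_{b\in Z}\langle F(a),b_S-a_S\rangle.$$
By Assumption 1, $F$ is $\sqrt k\ell$-Lipschitz and has norm at most $\sqrt k\ell D$. Hence $\operatorname{gap}$ is $2\sqrt k\ell D$-Lipschitz.

By Brouwer's theorem, the map sending $a_S$ to the projection of $a_S+F(a)$ onto $Z_S$ has a fixed point, and the gap vanishes there. Some profile in the list therefore has gap at most $\ell D^2/R=\varepsilon$. The gap of a profile is computed with one query and one call to the linear oracle. By concavity, it bounds the regret of every free player. The result follows from (1). ∎

**Proof of Corollary 1.** On $Z\times Z$, the frozen players' terms in $\psi$ vanish. The restriction of $\psi$ is thus convex-concave, with a $2k\ell$-Lipschitz gradient in the free coordinates. Since $\min_{a\in Z}\psi(a,\bar b)\le\psi(\bar b,\bar b)=0$, (F4) gives $\max_{b\in Z}\psi(\bar a,b)\le\varepsilon$ after $O(kR)$ iterations. Taking $b=(b_i,\bar a_{-i})$ bounds the regret of each free player $i$, and (1) applies. ∎

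### A.3 Lower Bounds

Both lower bounds use one smooth map with a hidden fixed point.

**Lemma 3 (Hidden Path).** *There are absolute constants $c_0>0$ and $C_0\ge1$ such that, for all sufficiently large $d$, there are a random map $T:\mathbb R^d\to\mathbb R^d$ and a random point $z^*$ with the following properties.*

*(a) Each function $\tau_g=\sqrt d\,T_g$, for $g\in[d]$, takes values in $[-1,1]$. Its gradient has norm at most $C_0$ and is $C_0$-Lipschitz.*

*(b) If $\|T(q)-q\|\le1/8$, then $\|q-z^*\|\le1/8$.*

*(c) An algorithm that adaptively evaluates $T$ and its Jacobian at no more than $e^{c_0d}$ points outputs a point within distance $1/2$ of $z^*$ with probability less than $1/2$.*

*Proof.* **Construction.** Let $c_0=5\cdot10^{-6}$ and $M=\lfloor e^{2c_0d}\rfloor$. Draw $z_1,\dots,z_M$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put $z_0=0$ and $z^*=z_M$. For fixed $q\ne0$ and $j\ge1$, Hoeffding's inequality gives
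$$\Pr\big[|\langle q,z_j\rangle|>t\big]\le2e^{-dt^2/(2\|q\|^2)}.\tag{2}$$
Let $\mathcal G$ be the event that $|\langle z_i,z_j\rangle|\le1/100$ for all $i\ne j$. It fails with probability at most $M^2e^{-d/20000}=o(1)$. The distribution in the lemma is conditioned on $\mathcal G$.

For $j\in[M]$, let $I_j=[z_{j-1},z_j]$ be the $j$th edge of the path. On $\mathcal G$, any combination $\sum\lambda_jz_j$ of at most four of $z_1,\dots,z_M$ has squared norm at least $0.97\sum\lambda_j^2$. Consequently,
$$\operatorname{dist}\big(I_j,\operatorname{conv}(\{0\}\cup I_i)\big)\ge\sqrt{0.97/2}>\tfrac12\qquad\text{whenever }j\ge i+2.\tag{3}$$

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\gamma(t)=\sum_{j=1}^M\sigma(t-j+1)(z_j-z_{j-1}),\qquad \omega_j(q)=\sigma\!\left(\frac{4-64\operatorname{dist}(q,I_j)^2}{3}\right).$$
Then $\gamma(t)\in I_j$ for $t\in[j-1,j]$, while $\gamma(t)=0$ for $t\le0$ and $\gamma(t)=z^*$ for $t\ge M$. The weight $\omega_j$ equals $1$ within distance $1/8$ of $I_j$, and it vanishes at distance $1/4$ or more. By (3), near any point at most two weights are nonzero, and their indices are consecutive. Set
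$$\nu=\sum_j\omega_j,\qquad s=\frac1\nu\sum_jj\,\omega_j,\qquad T=\sigma(4\nu-1)\,\gamma\big(s-3+6\sigma(2\nu-1)\big),$$
with $T=0$ wherever $\nu\le1/4$.

**Proof of (a).** The squared distance to a segment has a $2$-Lipschitz gradient, whose norm is twice the distance. So each $\omega_j$, and hence $\nu$, has a bounded and Lipschitz gradient, with absolute constants. On $\{\nu>1/8\}$, the function $s$ is locally of the form $j+\omega_{j+1}/\nu$, so the same holds locally for $s$. Each coordinate of $\sqrt d\,\gamma$ lies in $[-1,1]$ and has first and second derivatives bounded by absolute constants. The chain rule gives uniform local bounds for $\tau_g$ on $\{\nu>1/8\}$, and $\tau_g=0$ on $\{\nu<1/4\}$. These two open sets cover $\mathbb R^d$, so the bounds hold globally.

**Proof of (b).** Let $\|T(q)-q\|\le1/8$.

Suppose first that $\nu(q)<1/2$. Then $T(q)\notin I_1$, since otherwise $\omega_1(q)=1$. As $I_1=[0,z_1]$, it follows that $\nu(q)>1/4$ and $s-3>1$. Thus $T(q)\in\operatorname{conv}(\{0\}\cup I_i)$ for $i=\lceil s\rceil-3$. Because $s$ is an average of the indices with nonzero weight, some $j\ge\lceil s\rceil$ has $\omega_j(q)>0$. Then $\operatorname{dist}(T(q),I_j)<1/8+1/4$, contradicting (3).

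Hence $\nu(q)\ge1/2$, and $T(q)$ lies on the path. So $q$ is within $1/8$ of an edge, which gives $\nu(q)\ge1$ and $T(q)=\gamma(s+3)$. If $s+3\le M$, then $\omega_j(q)=1$ for $j=\lceil s+3\rceil$. This forces $s\ge j-1\ge s+2$, which is impossible. Therefore $s+3>M$ and $T(q)=z^*$.

**Proof of (c).** We first record what determines $T$ near a point $q$, on the event $\mathcal G$. If $\|q\|>2$, all weights vanish near $q$. Suppose instead that $|\langle q,z_j\rangle|\le1/8$ for all $j>h$. For $j\ge h+2$ and $x\in I_j$,
$$\langle x-q,\ z_{j-1}+z_j\rangle\ge0.99-0.25,$$
so $\operatorname{dist}(q,I_j)\ge0.37$. Near $q$, only the weights with $j\le h+1$ can then be nonzero, and $T$ is determined by $z_1,\dots,z_{h+4}$.

Fix the algorithm's random choices, and suppose that it makes $N\le e^{c_0d}$ evaluations. For large $d$ we have $4N<M$. Under the unconditioned distribution, consider a simulated run in which the $t$th evaluation is answered by the formula for $T$ with every weight $\omega_j$, $j>4t-3$, replaced by zero. This answer involves only $z_1,\dots,z_{4t}$.

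Let $q_1,\dots,q_N$ be the points evaluated in this run, and let $q_{N+1}$ be its output. Each $q_t$ is independent of the $z_j$ with $j>4(t-1)$. By (2), except with probability $2(N+1)Me^{-d/512}=o(1)$, every $q_t$ with $\|q_t\|\le2$ satisfies
$$|\langle q_t,z_j\rangle|\le1/8\qquad\text{for all }j>4(t-1).$$
When this event and $\mathcal G$ both hold, all simulated answers are correct, so the real run coincides with the simulated one. Its output either has norm greater than $2$ or has inner product at most $1/8$ with the unit vector $z^*$. In both cases it is at distance at least $7/8$ from $z^*$. Conditioned on $\mathcal G$, the success probability is therefore $o(1)$. ∎

**Proof of Theorem 3.** We represent each coordinate of the argument of $T$ by a group of coordinates that respond to evenly spaced thresholds.

*The game.* Let $K=1000$, let $n$ be a large multiple of $K$, and let $d=mn/K$. Index the $mn$ scalar action coordinates by pairs $(g,l)\in[d]\times[K]$, and let $B_i$ be the set of $m$ pairs owned by player $i$. Each coordinate ranges over $[-(mn)^{-1/2},(mn)^{-1/2}]$. There is no further constraint, so $D=2$. Define
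$$x=\sqrt{mn}\,a,\qquad \bar x_g=\frac1K\sum_lx_{g,l},\qquad q(a)=\frac{\bar x}{\sqrt d},\qquad\theta_l=-1+\frac{2l-1}K.$$
The linear map $a\mapsto q(a)$ has operator norm one. Let $a^{(i)}$ denote $a$ with player $i$'s action replaced by zero. With $\tau_g$ from Lemma 3, set
$$u_i(a)=\frac1{\sqrt m}\sum_{(g,l)\in B_i}a_{g,l}\big[\tau_g(q(a^{(i)}))-\theta_l\big].$$

This payoff has the form $\langle a_i,f_i(a_{-i})\rangle$, where $\|a_i\|\le n^{-1/2}\le1$ and $\|f_i\|\le2$. By Lemma 3(a), the Jacobian of $f_i$ has norm at most $C_0$ and is $C_0$-Lipschitz. So Assumption 1 holds with $\ell=3C_0$.

*Equilibria give approximate fixed points.* Let $a$ be an $\varepsilon$-GNE with $\varepsilon=10^{-6}/\sqrt n$. The regret of player $i$ is
$$\frac1{m\sqrt n}\sum_{(g,l)\in B_i}\big(|e_{g,l}|-x_{g,l}e_{g,l}\big),\qquad\text{where }e_{g,l}=\tau_g(q(a^{(i)}))-\theta_l.$$
The summands therefore average at most $10^{-6}$ over all pairs $(g,l)$.

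Abbreviate $\tau_g=\tau_g(q(a))$. Let $\xi_{g,l}=1$ if $\tau_g\ge\theta_l$, and $\xi_{g,l}=-1$ otherwise. Replacing $a^{(i)}$ by $a$ changes each summand by at most $2C_0/\sqrt n$ and turns it into
$$\rho_{g,l}=|\tau_g-\theta_l|\,|x_{g,l}-\xi_{g,l}|.$$
For large $n$, the $\rho_{g,l}$ thus average at most $2\cdot10^{-6}$.

Fix $g$. The thresholds have spacing $2/K$, so $|\frac1K\sum_l\xi_{g,l}-\tau_g|\le1/K$, and at most one $l$ has $|\tau_g-\theta_l|<1/K$. Every other $l$ satisfies $|x_{g,l}-\xi_{g,l}|\le K\rho_{g,l}$. Hence
$$|\bar x_g-\tau_g|\le\frac3K+\sum_l\rho_{g,l}.$$
Since also $|\bar x_g-\tau_g|\le2$,
$$\|q(a)-T(q(a))\|^2=\frac1d\sum_g(\bar x_g-\tau_g)^2\le\frac6K+2K\cdot2\cdot10^{-6}=0.01<\frac1{64}.$$
By Lemma 3(b), $q(a)$ is within $1/8$ of $z^*$.

*Counting queries.* A query to the game can be answered with $n$ evaluations of $T$ and its Jacobian. By Lemma 3(c), an algorithm needs more than $e^{c_0mn/K}/n=e^{\Omega(mn)}$ queries. In this game, $\ell D^2/\varepsilon=C_1\sqrt n$ for an absolute constant $C_1$.

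Given $R\ge R_0$, take the largest multiple $n$ of $K$ with $C_1\sqrt n\le R$. Then $n=\Theta(R^2)$, and decreasing $\varepsilon$ until $\ell D^2/\varepsilon=R$ only makes the task harder. Rescaling actions and payoffs gives any prescribed $\ell$ and $D$ without changing $R$. ∎

**Proof of Theorem 4.** Apply Lemma 3 with $d=n$, and let $\mathcal A_i=[-2,2]$. With $a^{(i)}$ as above, set
$$t_i(a)=T_i(a^{(i)}),\qquad u_i(a)=-\tfrac12\big(a_i-t_i(a)\big)^2.$$
The target $t_i$ does not depend on $a_i$, so $u_i$ is concave in $a_i$. We have $|a_i-t_i|\le3$ on $\mathcal A$, so Lemma 3(a) gives Assumption 1 with an absolute constant $\ell$. It also gives $|t_i|\le n^{-1/2}$ and, for $a\in X$ and large $n$,
$$\|t(a)-T(a)\|^2\le\sum_i\frac{C_0^2a_i^2}{n}\le\frac{4C_0^2}n\le\frac1{256}.\tag{4}$$

Since $t(a)\in X$, we have $\varphi^{\rm VE}(a)=\frac12\|a-t(a)\|^2$. If $\|a\|\le3/2$, each player can feasibly deviate to $t_i(a)$, so $\varphi^{\rm GNE}(a)$ has the same value. If $\|a\|>3/2$, this deviation is still feasible for every player with $|a_i|\ge n^{-1/2}$, and so
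$$\varphi^{\rm GNE}(a)\ge\tfrac12\sum_i\max\{|a_i|-n^{-1/2},0\}^2\ge\tfrac12(\|a\|-1)^2>\tfrac18.$$
The middle inequality holds because the cube $[-n^{-1/2},n^{-1/2}]^n$ lies in the unit ball.

Thus, if either exploitability is at most $1/512$, then $\|a-t(a)\|\le1/16$. By (4), $\|a-T(a)\|\le1/8$, and Lemma 3(b) gives $\|a-z^*\|\le1/8$. In particular, every exact GNE is within $1/8$ of $z^*$. A solution to any of the three tasks is therefore within $3/8$ of $z^*$. Each query can be answered with $n$ evaluations of $T$ and its Jacobian, so by Lemma 3(c) more than $e^{c_0n}/n$ queries are required. ∎
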